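\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pro}{\Upsilon}
\newcommand{\su}{\mathfrak{su}}

\title{\bf A short proof of the approximate controllability\\
of a rotating linear molecule driven by three fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Boscain, Caponigro, and Sigalotti:
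the rotation of a rigid polar linear molecule is approximately controllable
by three orthogonal electric fields of nonnegative and arbitrarily small
amplitudes. The periodicity of the free evolution reduces the analysis to a
first-order expansion, and Euler's identity for homogeneous polynomials
reduces the algebra to one bracket relation. In an independent final section
we also give a short proof of the Lie-algebraic controllability criterion of
the same authors for multi-input systems whose drift has a basis of
eigenvectors, under its original hypotheses.
\end{abstract}

\section{Introduction}

An electric field acts on a polar molecule through its dipole moment and can
therefore be used to orient it. Which rotational states can be prepared in
this way is a basic question of molecular control (see \cite{KLS} for a
survey). Already for a rigid linear molecule the state space is
infinite-dimensional and the energy levels have unbounded multiplicity.
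Boscain, Caponigro, and Sigalotti \cite{BCS12} proved that three orthogonal
fields, however weak, steer any state as close as desired to any other. The
purpose of this paper is to give an elementary proof of their theorem.

\subsection{The model}

Let $\mathbb{S}^2$ be the unit sphere of $\RR^3$, let $x_1,x_2,x_3$ be the
Cartesian coordinates, and let $\Delta$ be the Laplace--Beltrami operator of
$\mathbb{S}^2$. In suitable units the molecule obeys
\begin{equation}\label{eq:mol}
i\frac{\partial\psi}{\partial t}
=-\Delta\psi+\big(u_1(t)x_1+u_2(t)x_2+u_3(t)x_3\big)\psi ,
\end{equation}
where the control $u=(u_1,u_2,u_3)$ is the electric field. The state belongs
to the unit sphere $\mathcal S$ of $\HH=L^2(\mathbb{S}^2,\CC)$. Since the
equation is linear, we may normalize the area measure so that the constant
function $\one$, which is the ground state, has norm one.

\subsection{The main results}

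Write $\psi(T;\psi^0,u)$ for the value at time $T$ of the solution of
\eqref{eq:mol} starting from $\psi^0$. The main theorem of \cite{BCS12} reads
as follows.

\begin{theorem}\label{thm:main}
Let $\psi^0,\psi^1\in\mathcal S$ and $\eps,\delta_1,\delta_2,\delta_3>0$.
Then $\|\psi^1-\psi(T;\psi^0,u)\|<\eps$ for some $T>0$ and some
$u\in L^\infty([0,T],[0,\delta_1]\times[0,\delta_2]\times[0,\delta_3])$.
\end{theorem}

As in \cite{BCS12}, we obtain piecewise constant controls, and finitely many
states can be steered at once. The proof gives somewhat more: a special
unitary transformation of finitely many energy levels, extended by the
identity, is a limit of propagators \emph{in operator norm}
(Proposition~\ref{prop:mol}).

The proof in \cite{BCS12}, expanded in \cite{BCS14}, has an analytic part and
an algebraic part. The analytic part uses a time reparametrization, a
convexification lemma, a comparison with Galerkin approximations, and a
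correction of the phases, all drawn from \cite{BCCS}. We replace it by the
remark that the free evolution has period $\pi$. Over one period, the
first-order effect of a weak sinusoidal field is \emph{exactly} an operator
of finite rank, so nothing has to be truncated and no phase has to be
corrected.

The algebraic part separates the transitions between individual spherical
harmonics, using the explicit matrix elements of $x_1,x_2,x_3$, a Vandermonde
argument, and several inductions. We never separate these transitions. We
consider instead the infinitesimal rotation $R_f$ which moves the ground
state in the direction $f$. If $f$ is a spherical harmonic of degree
$\ell\ge2$, Euler's identity $\ell f=\sum_jx_j\partial_jf$ turns into
\[
\ell R_f=\sum_{j=1}^3\,[X_j,R_{\partial_jf}],
\]
where $X_j$ is the first-order effect of the $j$-th field at frequency
$2\ell$. Induction on the degree then produces all these rotations.

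The paper is organized as follows. Section~\ref{sec:frame} sets up the
framework and reviews earlier work. Section~\ref{sec:prelim} proves two
standard lemmas, and Section~\ref{sec:mol} proves Theorem~\ref{thm:main}.
Section~\ref{sec:abs}, which is not needed for Theorem~\ref{thm:main}, gives
a short proof of the abstract criterion from which that theorem is deduced in
\cite{BCS12}.

\section{Abstract framework}\label{sec:frame}

Let $\HH$ be an infinite-dimensional complex Hilbert space, let
$U=[0,\delta_1]\times\dots\times[0,\delta_p]$ with all $\delta_j>0$, and
consider
\begin{equation}\label{eq:gen}
\dot\psi=(A+u_1(t)B_1+\dots+u_p(t)B_p)\psi,\qquad u(t)\in U .
\end{equation}
We assume that the operators $A+\sum_ju_jB_j$, $u\in U$, are essentially
skew-adjoint on a common dense subspace. Composing the unitary groups which
they generate, one associates a \emph{propagator} $\pro^u_T$ with each
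piecewise constant control $u:[0,T]\to U$, $T>0$. A product of propagators is
a propagator.

When the $B_j$ are bounded, the solution is defined for all
$u\in L^\infty([0,T],U)$ by Duhamel's formula. In terms of
$y(t)=e^{-tA}\psi(t)$ this formula reads
\begin{equation}\label{eq:duhamel}
y(t)=y(0)+\sum_{j=1}^p\int_0^tu_j(s)\,e^{-sA}B_je^{sA}\,y(s)\,ds .
\end{equation}
The solution operator $\pro^u_T$ is still unitary and satisfies the usual
estimate $\|\pro^u_T-\pro^v_T\|\le\sum_j\|B_j\|\,\|u_j-v_j\|_{L^1}$. In
particular, it is a limit in operator norm of propagators of piecewise
constant controls with values in $U$.

\begin{definition}
System \eqref{eq:gen} is \emph{approximately simultaneously controllable} if,
given $\psi_1,\dots,\psi_r\in\HH$, a unitary operator $\hat\pro$, and
$\eps>0$, some piecewise constant control $u:[0,T]\to U$ satisfies
$\|\hat\pro\psi_k-\pro^u_T\psi_k\|<\eps$ for $k=1,\dots,r$.
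\end{definition}

\subsection{Short review of related results}

Exact controllability on the unit sphere of $\HH$ fails when the $B_j$ are
bounded \cite{BMS}. Approximate controllability was obtained for one control,
under nonresonance and connectedness conditions, in \cite{CMSB,BCCS}, and the
method was extended to several controls in \cite{BCS12,BCS14}. The paper
\cite{BCS14} also treats tracking, Sobolev norms, and $L^1$ bounds on the
controls, which we do not discuss. For the rotor truncated to finitely many
levels, controllability and the idea of arguing level by level go back to
Judson, Lehmann, Rabitz, and Warren \cite{JLRW}.

With unbounded controls one can use saturation instead. Chambrion and Pozzoli
\cite{CP} generate polynomial phases on $\mathbb S^2$ degree by degree.
Parada \cite{Par} obtains small-time global approximate controllability on
spheres and other homogeneous spaces, for suitable potentials including a
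constant one. Following Beauchard and Pozzoli \cite{BP}, he relies on the
generation of diffeomorphisms and on Moser's theorem.

Several of our tools are borrowed. Driving a transition by a weak periodic
field is the rotating wave approximation, justified in infinite dimension by
Chambrion \cite{Cha}. The Lie algebra of a closed set of propagators is used
by Keyl \cite[Proposition~2.4]{Keyl}, in the strong topology. The recurrence
argument of Section~\ref{sec:abs} appears in \cite{CMSB,BB,Keyl}, and the
product formulas are those of Lie, Trotter, and Chernoff. Lonigro \cite{Lon}
treats controls which are rank-one projections by generating
finite-dimensional unitary groups from operators of finite rank, and
concludes as in Lemma~\ref{lem:dense} below. What we add is the bracket form
of Euler's identity, its combination with averaging over one exact period,
and the direct argument of Section~\ref{sec:abs}.

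\subsection{Notation}

Scalar products are linear in the second variable. For a finite-dimensional
subspace $V\subset\HH$, we extend the elements of $SU(V)$ by the identity on
$V^\perp$, and those of $\su(V)$ by zero. Diagonalization shows that
$SU(V)=\exp\su(V)$. We write $\|F\|_V$ for the norm of the restriction
$F|_V:V\to\HH$ of an operator $F$.

\section{Preliminaries}\label{sec:prelim}

\begin{lemma}\label{lem:lie}
Let $\cR$ be a set of unitary operators on a Hilbert space which contains $I$
and is closed under products and under limits in operator norm. Let $L$ be
the set of bounded skew-adjoint operators $X$ such that $e^{tX}\in\cR$ for
all $t\in\RR$.
\begin{enumerate}
\item[(a)] If $X$ is bounded and skew-adjoint, and $F_n\in\cR$ satisfies
$F_n=I+X/n+o(1/n)$ in operator norm, then $e^X\in\cR$.
\item[(b)] $L$ is a real Lie algebra.
\end{enumerate}
\end{lemma}

\begin{proof}
A telescoping sum gives $\|F_n^n-e^X\|\le n\|F_n-e^{X/n}\|\to0$, which proves
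(a). The set $L$ is stable under multiplication by real numbers. For
$X,Y\in L$ and $t\in\RR$, apply (a) to
\begin{align*}
e^{tX/n}e^{tY/n}&=I+t(X+Y)/n+O(n^{-2}),\\
e^{tX/\sqrt n}e^{Y/\sqrt n}e^{-tX/\sqrt n}e^{-Y/\sqrt n}
&=I+t[X,Y]/n+O(n^{-3/2}).
\end{align*}
This shows that $X+Y$ and $[X,Y]$ are in $L$.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $V_1\subset V_2\subset\cdots$ be finite-dimensional subspaces with dense
union in $\HH$. Assume that $\inf_{u,T}\|\pro^u_T-g\|_{V_N}=0$ for every $N$
and every $g\in SU(V_N)$. Then \eqref{eq:gen} is approximately simultaneously
controllable.
\end{lemma}

\begin{proof}
By linearity we may take $\psi_1,\dots,\psi_r$ orthonormal. Project the
families $(\psi_k)$ and $(\hat\pro\psi_k)$ onto $V_N$ and apply the
Gram--Schmidt process. For $N$ large, $\dim V_N>r$ and we obtain orthonormal
families $(a_k)$ and $(b_k)$ in $V_N$ with $\|a_k-\psi_k\|<\eps/3$ and
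$\|b_k-\hat\pro\psi_k\|<\eps/3$. Some $g\in SU(V_N)$ maps each $a_k$ to
$b_k$, because the determinant can be adjusted on a vector orthogonal to
$a_1,\dots,a_r$. Any control with $\|\pro^u_T-g\|_{V_N}<\eps/3$ has the
required property.
\end{proof}

\section{3D molecule}\label{sec:mol}

Fix $\delta_1,\delta_2,\delta_3>0$. Equation \eqref{eq:mol} is of the form
\eqref{eq:gen} with $A=i\Delta$ and $B_j=-ix_j$, so that $\|B_j\|\le1$.

Let $\HH_\ell$ be the space of complex harmonic polynomials on $\RR^3$ which
are homogeneous of degree $\ell$, identified with their restrictions to
$\mathbb S^2$. We use the classical facts that $\HH$ is the orthogonal sum of
the $\HH_\ell$, $\ell\ge0$ (see \cite[Chapter~IV, \S2]{SW}), and that
$\Delta=-\ell(\ell+1)$ on $\HH_\ell$. As $\ell(\ell+1)$ is even,
\begin{equation}\label{eq:period}
e^{\pi A}=I .
\end{equation}
Let $\cR$ be the closure in operator norm of the set of propagators. It
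satisfies the assumptions of Lemma~\ref{lem:lie}, and we call $L$ its Lie
algebra.

\subsection{Interaction framework}

Let $P_\ell$ be the orthogonal projection onto $\HH_\ell$. For $j=1,2,3$ and
$\ell\ge1$ set
\[
T_{j,\ell}=P_\ell\,x_j\,P_{\ell-1}.
\]
If $f\in\HH_\ell$, then the partial derivative $\partial_jf$ is in
$\HH_{\ell-1}$, where $\HH_{-1}=\{0\}$. Moreover,
$x_jf-|x|^2\partial_jf/(2\ell+1)$ is in $\HH_{\ell+1}$, because both terms
have Euclidean Laplacian $2\partial_jf$. On the sphere, therefore,
$x_j\HH_\ell\subset\HH_{\ell-1}\oplus\HH_{\ell+1}$, that is,
$x_j=\sum_{k\ge1}(T_{j,k}+T_{j,k}^*)$. Since $k(k+1)-(k-1)k=2k$, we get
\begin{equation}\label{eq:fourier}
e^{-sA}B_je^{sA}
=-i\sum_{k\ge1}\big(e^{2iks}\,T_{j,k}+e^{-2iks}\,T_{j,k}^*\big).
\end{equation}
These identities are meant on each $\HH_\ell$, where the sums are finite.

\begin{lemma}\label{lem:res}
For $j=1,2,3$, $\ell\ge1$, and $\zeta\in\CC$, the operator
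$X=\zeta T_{j,\ell}-\bar\zeta T_{j,\ell}^*$ belongs to $L$.
\end{lemma}

\begin{proof}
The function
\[
w(s)=\frac1\pi\Big(2|\zeta|+i\zeta e^{-2i\ell s}-i\bar\zeta e^{2i\ell s}\Big)
\]
is real and nonnegative, and $\int_0^\pi w=2|\zeta|$. By \eqref{eq:fourier}
and the orthogonality of the functions $e^{2iks}$, $k\in\mathbb Z$, on
$[0,\pi]$,
\[
\int_0^\pi w(s)\,e^{-sA}B_je^{sA}\psi\,ds=X\psi
\]
for every spherical harmonic $\psi$, hence by density for every $\psi\in\HH$.

On $[0,\pi]$ take $u_j=w/n$ and set the other two controls to zero. For $n$
large this control has values in $U$, so $F_n=\pro^u_\pi$ is in $\cR$. Let
$y(0)=\psi$ be a unit vector. Since $\|y(s)\|=1$, formula \eqref{eq:duhamel}
gives $\|y(s)-\psi\|\le2|\zeta|/n$ on $[0,\pi]$. By \eqref{eq:period} we have
$y(\pi)=F_n\psi$, and a second use of \eqref{eq:duhamel} gives
\[
\Big\|F_n\psi-\psi-\frac1nX\psi\Big\|
\le\frac1n\int_0^\pi w(s)\,\|y(s)-\psi\|\,ds\le\frac{4|\zeta|^2}{n^2}.
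\]
Thus $e^X\in\cR$ by Lemma~\ref{lem:lie}(a). Replacing $\zeta$ by $t\zeta$,
$t\in\RR$, we conclude that $X\in L$.
\end{proof}

\subsection{A useful bracket relation}

For $f\in\HH$ orthogonal to $\one$, define the skew-adjoint operator
\[
R_f\psi=\langle\one,\psi\rangle f-\langle f,\psi\rangle\one .
\]
The map $f\mapsto R_f$ is $\RR$-linear. If $X$ is bounded and skew-adjoint
and $X\one=0$, then $XR_f\psi=\langle\one,\psi\rangle Xf$ and
$R_fX\psi=\langle Xf,\psi\rangle\one$. Hence
\begin{equation}\label{eq:bracket}
[X,R_f]=R_{Xf}.
\end{equation}

\begin{lemma}\label{lem:euler}
For every $\ell\ge1$ and every $f\in\HH_\ell$, the operator $R_f$ belongs to
$L$.
\end{lemma}

\begin{proof}
We argue by induction on $\ell$. The space $\HH_1$ is spanned by
$x_1,x_2,x_3$, and $T_{j,1}\psi=\langle\one,\psi\rangle x_j$. Thus
$R_{\zeta x_j}=\zeta T_{j,1}-\bar\zeta T_{j,1}^*$ for all $\zeta\in\CC$, and
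the case $\ell=1$ follows from Lemma~\ref{lem:res}.

Let $\ell\ge2$ and $f\in\HH_\ell$. The operators
$X_j=T_{j,\ell}-T_{j,\ell}^*$ are in $L$ by Lemma~\ref{lem:res}, and
$X_j\one=0$ because $P_{\ell-1}\one=P_\ell\one=0$. Since
$\partial_jf\in\HH_{\ell-1}$, Euler's identity gives
\[
\sum_{j=1}^3X_j\,\partial_jf=P_\ell\sum_{j=1}^3x_j\,\partial_jf=\ell f .
\]
By \eqref{eq:bracket} and the induction hypothesis,
$\ell R_f=\sum_j[X_j,R_{\partial_jf}]\in L$.
\end{proof}

\subsection{Controllability result}

\begin{proposition}\label{prop:mol}
Let $V_N=\HH_0\oplus\dots\oplus\HH_N$. Then $SU(V_N)\subset\cR$ for every
$N\ge1$. In particular, \eqref{eq:mol} is approximately simultaneously
controllable with controls in
$[0,\delta_1]\times[0,\delta_2]\times[0,\delta_3]$.
\end{proposition}

\begin{proof}
Take an orthonormal basis $\phi_0=\one,\phi_1,\dots,\phi_m$ of $V_N$ made of
spherical harmonics, and let $e_{ab}$ be the corresponding matrix units. By
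Lemma~\ref{lem:euler}, $L$ contains
\[
R_{\phi_a}=e_{a0}-e_{0a},\qquad R_{i\phi_a}=i(e_{a0}+e_{0a}),
\qquad 1\le a\le m .
\]
For $1\le a,b\le m$ it therefore contains
\[
[R_{\phi_a},R_{\phi_b}]=e_{ba}-e_{ab},\qquad
[R_{\phi_a},R_{i\phi_b}]=i(e_{ab}+e_{ba})-2i\delta_{ab}\,e_{00}.
\]
Together these matrices span $\su(V_N)$, so
$SU(V_N)=\exp\su(V_N)\subset\cR$. The last assertion follows from
Lemma~\ref{lem:dense}.
\end{proof}

Taking $r=1$ and a unitary operator $\hat\pro$ with $\hat\pro\psi^0=\psi^1$,
we obtain Theorem~\ref{thm:main}.\hfill$\Box$

\section{The abstract criterion in the multi-input case}\label{sec:abs}

A variant of Lemma~\ref{lem:lie}(a) yields the general criterion of
\cite{BCS12}, in which the free evolution need not be periodic and the $B_j$
may be unbounded. Consider \eqref{eq:gen} with $U=[0,\delta]^p$, $\delta>0$,
under the hypotheses of that paper:
\begin{enumerate}
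\item[($\mathfrak A1$)] $\HH$ has an orthonormal basis $(\phi_k)_{k\ge1}$
with $A\phi_k=i\lambda_k\phi_k$;
\item[($\mathfrak A2$)] the linear span $\cD$ of the $\phi_k$ lies in the
domains of $B_1,\dots,B_p$;
\item[($\mathfrak A3$)] $A+\sum_lu_lB_l$ is essentially skew-adjoint on $\cD$
for all $u\in U$;
\item[($\mathfrak A4$)] $\langle\phi_j,B_l\phi_k\rangle=0$ for all $l$
whenever $j\ne k$ and $\lambda_j=\lambda_k$.
\end{enumerate}
For $\sigma>0$ and $v\in[0,1]^p$, let $B^{(N)}_\sigma(v)$ be the $N\times N$
matrix whose $(j,k)$ entry is $\langle\phi_j,\sum_lv_lB_l\phi_k\rangle$ if
$|\lambda_j-\lambda_k|=\sigma$, and zero otherwise. Call $M\in\su(n)$
\emph{compatible} if, for each $N\ge n$, some $B^{(N)}_\sigma(v)$ is block
diagonal with first block $M$. Let $\mathcal M^n_0$ consist of the compatible
matrices and of the traceless part of
$A^{(n)}=\operatorname{diag}(i\lambda_1,\dots,i\lambda_n)$.

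\begin{theorem}[\cite{BCS12}]\label{thm:abs}
Assume $(\mathfrak A1)$--$(\mathfrak A4)$. If $\mathcal M^n_0$ generates the
Lie algebra $\su(n)$ for infinitely many $n$, then \eqref{eq:gen} is
approximately simultaneously controllable.
\end{theorem}

Fix such an $n$ and set $V=\operatorname{span}\{\phi_1,\dots,\phi_n\}$. Let
$K$ be the set of unitary maps $g:V\to V$ such that
$\inf_{u,T}\|\pro^u_T-g\|_V=0$. By Lemma~\ref{lem:dense}, it is enough to
prove that $SU(V)\subset K$.

\subsection{First step: $K$ is a group}

Let $\cR_{\mathrm{st}}$ be the closure of the set of propagators in the
unitary group of $\HH$ for the strong topology. It is stable under products.
By compactness of the $m$-dimensional torus, there are times $s_m\ge m$ with
$|e^{is_m\lambda_k}-1|<1/m$ for all $k\le m$. Thus $e^{(s+s_m)A}\to e^{sA}$
strongly, and $e^{sA}\in\cR_{\mathrm{st}}$ for every $s\in\RR$. Since $V$ is
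finite-dimensional, elements of $\cR_{\mathrm{st}}$ may replace propagators
in the definition of $K$.

If $F,F'$ are unitary on $\HH$ and $g,g'$ are unitary on $V$, the identity
$FF'-gg'=F(F'-g')+(F-g)g'$ on $V$ gives
\begin{equation}\label{eq:tele}
\|FF'-gg'\|_V\le\|F-g\|_V+\|F'-g'\|_V .
\end{equation}
So $K$ is a nonempty closed subsemigroup of a compact group, and hence a
group. Its Lie algebra $\mathfrak k$, defined as in Lemma~\ref{lem:lie},
contains $A^{(n)}$.

\subsection{Second step: a cone of admissible directions}

Fix $v\in[0,1]^p$ and define, on $\cD$, the operators $B=\delta\sum_lv_lB_l$
and $\Theta(s)=e^{-sA}Be^{sA}$. Let $\mathcal C$ be the closed convex cone
generated by the restrictions $\Theta(s)|_V$, $s\ge0$, in the space of linear
maps from $V$ to $\HH$.

\begin{lemma}\label{lem:cone}
Every skew-adjoint map $X:V\to V$ which lies in $\mathcal C$ belongs to
$\mathfrak k$.
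\end{lemma}

\begin{proof}
Consider strongly continuous unitary families $F(t)$, $t\ge0$, with $F(0)=I$
and such that $F(t)\phi$ is differentiable at $t=0$ for all $\phi\in\cD$. A
product of two such families is again one, and their derivatives at $0$ add,
because $FG\phi-\phi=F(G\phi-\phi)+(F\phi-\phi)$. In particular,
$e^{-tA}e^{t(A+B)}$ has derivative $B$. As $e^{sA}\cD=\cD$, the family
\[
G_s(t)=e^{-sA}e^{-tA}e^{t(A+B)}e^{sA}\in\cR_{\mathrm{st}}
\]
has derivative $\Theta(s)$. Any finite sum $Y=\sum_qc_q\Theta(s_q)$ with
$c_q\ge0$ is thus the derivative of
$F(t)=\prod_qG_{s_q}(c_qt)\in\cR_{\mathrm{st}}$. By \eqref{eq:tele},
\[
\|F(1/m)^m-e^X\|_V\le m\,\|F(1/m)-e^{X/m}\|_V
\longrightarrow\|Y-X\|_V\qquad(m\to\infty).
\]
The limit can be made arbitrarily small by the choice of $Y$, so $e^X\in K$.
Since $\mathcal C$ is a cone and $K$ is a group, $e^{tX}\in K$ for all
$t\in\RR$.
\end{proof}

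\subsection{Third step: control in $SU(n)$}

Let $M\ne0$ be compatible. Any nonzero entry of $M$ determines $\sigma$,
which is therefore independent of $N$. The sets of those $v\in[0,1]^p$ for
which $B^{(N)}_\sigma(v)$ is block diagonal with first block $M$ are
nonempty, compact, and decreasing in $N$. Choose $v$ in their intersection,
define $B$ and $\Theta$ as above, and put
$b_{jk}=\langle\phi_j,B\phi_k\rangle$. For $k\le n$ we have
\[
\Theta(s)\phi_k=\sum_{j\ge1}e^{i(\lambda_k-\lambda_j)s}\,b_{jk}\phi_j,
\qquad
\sum_{j:\,|\lambda_j-\lambda_k|=\sigma}b_{jk}\phi_j=\delta M\phi_k .
\]
Since $\sum_j|b_{jk}|^2<\infty$, dominated convergence and $(\mathfrak A4)$
give, in the norm of $\HH$,
\[
\lim_{T\to\infty}\frac1T\int_0^T(1\pm\cos\sigma s)\,\Theta(s)\phi_k\,ds
=b_{kk}\phi_k\pm\frac\delta2M\phi_k .
\]
The weights $1\pm\cos\sigma s$ are nonnegative, so both matrices
$\operatorname{diag}(b_{11},\dots,b_{nn})\pm\frac\delta2M$ lie in
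$\mathcal C$. They are skew-adjoint, because $B$ is skew-symmetric on $\cD$
by $(\mathfrak A3)$. By Lemma~\ref{lem:cone} they belong to $\mathfrak k$,
and so does their difference $\delta M$.

The Lie algebra $\mathfrak k+i\RR I$ therefore contains $\mathcal M^n_0$, and
hence $\su(n)$. Taking brackets, we find
$\mathfrak k\supset[\su(n),\su(n)]=\su(n)$. Thus $SU(V)\subset K$, and
Theorem~\ref{thm:abs} is proved.\hfill$\Box$

\end{document}
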